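\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title[Free moment Stein kernels and contraction theorems]{Free moment Stein kernels and contraction theorems in dimension one: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short and self-contained proof of two one-dimensional results of Diez (2024). The free moment map of a centered, compactly supported measure without atoms defines a free Stein kernel, and this kernel is bounded almost everywhere by $\epsilon^{-1}$ when the measure is a free Gibbs measure with an $\epsilon$-uniformly convex potential (the free Klartag contraction theorem). The first result comes from a single variation of the logarithmic energy. The second comes from the same variation and an inequality for three points on the line, which replace the free K\"ahler-Einstein equation and the maximum principle. The smoothness assumptions on the moment map are removed. The argument also gives the free Caffarelli contraction theorem on the line, with no smoothness assumption on the transport map.
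\end{abstract}
\maketitle

\section{Introduction}

Cordero-Erausquin and Klartag \cite{CEK} showed that a centered probability measure $\mu$ on $\R^d$ which is not carried by a hyperplane can be written as $(\nabla\varphi)_\sharp e^{-\varphi}dx$ for a convex function $\varphi$, its \emph{moment map}. Fathi \cite{Fathi} observed that, when $\varphi$ is regular enough, $\Hess\varphi(\nabla\varphi^*)$ is a Stein kernel for $\mu$. For uniformly log-concave measures this kernel is bounded, by Klartag's version \cite{Klartag} of the Caffarelli contraction theorem \cite{Caffarelli}.

\medskip
In free probability, moment maps were introduced by Bahr and Boschert \cite{BB}, and Diez obtained the one-dimensional counterparts of both facts. A strictly convex free moment map of class $\mathcal C^2$ produces a free Stein kernel (\cite[Theorem 4]{Diez}, see also \cite[Theorem 5]{Diez23}). If the target is a free Gibbs measure with an $\epsilon$-uniformly convex $\mathcal C^2$ potential and the moment map is $\mathcal C^4$, then the second derivative of the map, and hence the kernel, is at most $\epsilon^{-1}$ \cite[Proposition 4 and Corollary 3]{Diez}. The first result is deduced there from the Schwinger-Dyson equation, which is quoted. The proof of the second is much longer. It starts from the pointwise Euler-Lagrange equations, which involve principal values, and derives a free K\"ahler-Einstein equation in the manner of Guionnet and Shlyakhtenko \cite{GS}. This equation is differentiated twice, and the resulting integrals are estimated at a maximum point of $\varphi''$. Whether the $\mathcal C^4$ assumption can be removed is asked in \cite[Remark 4]{Diez}. We know of no other proof of this bound.

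\medskip
Our aim is to obtain both results directly from the definition of a free Gibbs measure as a minimizer. Moving a random variable $Y$ with this law to $Y+tF$ gives a one-sided inequality (Lemma \ref{lem:var}), and it remains to choose $F$. The choice $F=\pm g(\varphi'(Y))$ gives the Stein identity (Theorem \ref{thm:stein}). For this part the idea is not new: we merge the usual derivation of the Schwinger-Dyson equation with the substitution of Fathi and Diez, and the gain is that neither that equation nor any smoothness has to be assumed. The main simplification is in the bound (Theorem \ref{thm:klartag}). Here we take for $F$ the amount by which the transport map exceeds the desired Lipschitz bound, measured from an independent base point. After symmetrization, the theorem is reduced to an inequality between three points, proved by looking at signs (Lemma \ref{lem:three}). No principal value, Monge-Amp\`ere equation or maximum point appears, and the transport map is never differentiated. This answers the question just mentioned, and gives the free Caffarelli theorem \cite[Theorem 7]{Diez} without its $\mathcal C^3$ assumption.

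\medskip
One point of formulation needs care. The Lipschitz bound is stated in \cite{Diez} on all of $\R$, but a free moment map can be modified outside the support of its free Gibbs measure, and the bound can then fail there (Remark \ref{rem:ext}). We prove it on the support for every moment map, and on all of $\R$ for the moment map which is continued by its tangent lines.

\medskip
Some of our ideas have classical precedents. Caffarelli's theorem has proofs which avoid the maximum principle, such as Kolesnikov's by integral estimates \cite[Section 6]{Kolesnikov} and that of Fathi, Gozlan and Prodhomme by entropic regularization \cite{FGP}. Testing an equation against a positive part is Stampacchia's truncation method. The monotonicity used at the end of the proof of Lemma \ref{lem:three} is the one behind Tsai's comparison principle for the gaps of Dyson Brownian motion \cite{Tsai}. None of these results is used below.

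\section{Definitions and Notations}

By a \emph{potential} we mean a convex function $u:\R\to\R$ which tends to $+\infty$ at $\pm\infty$. It is locally Lipschitz, and differentiable outside a countable set. We write $u'$ for its right derivative and $u^*$ for its Legendre transform. We say that $u$ is \emph{$\epsilon$-uniformly convex}, with $\epsilon>0$, if $u(x)-\epsilon x^2/2$ is convex.

\begin{definition}
The \emph{free Gibbs measure} $\nu_u$ of a potential $u$ is the minimizer of
\[
I_u(\rho)=\int u\,d\rho-\iint\log|x-y|\,d\rho(x)\,d\rho(y)
\]
among compactly supported probability measures on $\R$.
\end{definition}

It is classical that the minimizer exists and is unique, that its logarithmic energy is finite, and that allowing unbounded supports does not change it \cite[Theorem I.1.3]{ST}. In particular $\nu_u$ has no atoms. Since $u$ is convex, the support $K_u$ of $\nu_u$ is an interval \cite[Theorem IV.1.10]{ST}; this will serve only to turn almost sure bounds into pointwise ones. Our proofs quote nothing else about these measures. The standard semicircular law is $\eta=\nu_{x^2/2}$. It has variance $1$ and support $[-2,2]$.

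\begin{definition}
Let $\mu$ be a compactly supported probability measure without atoms. A function $A\in L^1(\mu^{\otimes2})$ is a \emph{free Stein kernel} for $\mu$, with respect to the semicircular potential, if for all $g\in\mathcal C^1(\R)$,
\begin{equation}\label{eq:stein}
\int xg(x)\,d\mu(x)=\iint A(x,y)\,\frac{g(x)-g(y)}{x-y}\,d\mu(x)\,d\mu(y).
\end{equation}
\end{definition}

The notion is due to Fathi and Nelson \cite{FN}, who work with square-integrable kernels. Under the hypotheses of \cite{Diez} our kernels will be bounded.

\medskip
All random variables below are classical. If $F$ is a random variable on a probability space $\Omega$, we write $F_1,F_2,F_3$ for its copies on the three factors of the product space $\Omega^3$, and we set
\[
F_{ij}=F_i-F_j.
\]
If the law of $Y$ has no atoms, then $Y_{12}\neq0$ almost surely, and $f(Y)_{12}/Y_{12}$ is the free difference quotient $\mathscr Jf(Y_1,Y_2)$. Finally, $t_\pm=\max(\pm t,0)$.

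\section{Free Stein kernels from a first variation}

A potential $\varphi$ is called a \emph{free moment map} of $\mu$ if $\mu=(\varphi')_\sharp\nu_\varphi$. We recall the existence theorem for context only, since in our statements, as in those of \cite{Diez}, the moment map is given.

\begin{theorem}[Bahr and Boschert, Theorem 2.5 in \cite{BB}]
Every centered, compactly supported probability measure $\mu\neq\delta_0$ on $\R$ has a free moment map.
\end{theorem}

Our tool is the variation that leads to the Schwinger-Dyson equation (see Voiculescu \cite{Voiculescu}). We keep it one-sided, so that it applies to perturbations which are not known to be Lipschitz.

\begin{lemma}\label{lem:var}
Let $u$ be a potential, let $Y$ have law $\nu_u$, and let $F$ be a bounded random variable on the same space. If $R=F_{12}/Y_{12}$ is bounded from below, then it is integrable and
\begin{equation}\label{eq:var}
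\E\Big[\frac{F_{12}}{Y_{12}}\Big]\le\E[u'(Y)F].
\end{equation}
\end{lemma}

\begin{proof}
Comparing the values of $I_u$ at the laws of $Y$ and $Y+tF$ gives, for $t>0$,
\begin{equation}\label{eq:min}
\E\Big[\frac{\log|1+tR|}{t}\Big]\le\E\Big[\frac{u(Y+tF)-u(Y)}{t}\Big].
\end{equation}
Let $t\downarrow0$. The right side tends to $\E[u'(Y)F]$ by dominated convergence. If $R\ge-C$ with $C>0$, the integrand on the left is at least $-2C$ for $t\le1/(2C)$, and it tends to $R$. Fatou's lemma concludes the proof.
\end{proof}

The next statement contains \cite[Theorem 4]{Diez}, in which $\mu$ is absolutely continuous and $\varphi$ is $\mathcal C^2$ and strictly convex.

\begin{theorem}[Free moment Stein kernel]\label{thm:stein}
Let $\mu$ be a centered, compactly supported probability measure without atoms, and let $\varphi$ be a free moment map of $\mu$. Then
\[
A(x,y)=\frac{x-y}{(\varphi^*)'(x)-(\varphi^*)'(y)}
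\]
is defined and positive $\mu^{\otimes2}$-almost everywhere, and it is a free Stein kernel for $\mu$.
\end{theorem}

\begin{proof}[Proof for $\varphi$ of class $\mathcal C^2$]
Let $Y$ have law $\nu_\varphi$, so that $X=\varphi'(Y)$ has law $\mu$. We have $Y\in\partial\varphi^*(X)$, and $\partial\varphi^*$ is multivalued at only countably many points. Since $\mu$ has no atoms, $Y=(\varphi^*)'(X)$ almost surely. Hence, whatever the regularity of $\varphi$,
\begin{equation}\label{eq:A}
A(X_1,X_2)=X_{12}/Y_{12}>0\qquad\text{almost surely}.
\end{equation}
If $\varphi$ is $\mathcal C^2$, this ratio is bounded. Lemma \ref{lem:var} then applies to both $F=g(X)$ and $F=-g(X)$, and gives
\[
\E[Xg(X)]=\E\Big[\frac{g(X)_{12}}{Y_{12}}\Big]=\E\Big[A(X_1,X_2)\,\frac{g(X)_{12}}{X_{12}}\Big].\qedhere
\]
\end{proof}

This proves the theorem as stated in \cite{Diez}. The general case, which is not needed in Section \ref{sec:contraction}, follows by averaging \eqref{eq:min} over $t$.

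\begin{lemma}\label{lem:avg}
Lemma \ref{lem:var} remains true if the lower bound on $R$ is replaced by $\E[R_-]<\infty$.
\end{lemma}

\begin{proof}
The function $\ell(r)=r^{-1}\log|1+r|$, with $\ell(0)=1$, is locally integrable, continuous at $0$, positive on $[0,\infty)$, and bounded outside any neighbourhood of $-1$. Hence $M=\sup_r\int_0^1|\ell(sr)|\,ds$ is finite. Inequality \eqref{eq:min} holds for every bounded $F$. Put $t=s\tau$ in it and integrate over $s\in(0,1)$:
\[
\E\Big[R\int_0^1\ell(s\tau R)\,ds\Big]\le\E[u'(Y)F]+o(1)\qquad(\tau\downarrow0).
\]
The integrals may be exchanged because $R\,\ell(s\tau R)$ is nonnegative on $\{R\ge0\}$ and integrable on $\{R<0\}$. The expression in brackets on the left is at least $-MR_-$ and tends to $R$, so Fatou's lemma applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stein} in general]
By \eqref{eq:A} and Lemma \ref{lem:var} with $F=X$, we have $A\in L^1(\mu^{\otimes2})$. Thus $g(X)_{12}/Y_{12}$ is integrable, and we conclude as before, applying Lemma \ref{lem:avg} to $F=\pm g(X)$.
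\end{proof}

\section{A three-point inequality and the contraction theorems}\label{sec:contraction}

In the classical case, the moment map of a centered measure $e^{-V}dx$ with $\Hess V\ge\epsilon\,\mathrm{Id}$ satisfies $\Hess\varphi\le\epsilon^{-1}\mathrm{Id}$ (see \cite{Klartag} and \cite[Corollary 2.4]{Fathi}). The free counterpart below is \cite[Proposition 4 and Corollary 3]{Diez}, with no differentiability assumed of $u$ or $\varphi$.

\begin{theorem}[Free Klartag contraction theorem]\label{thm:klartag}
Let $u$ be an $\epsilon$-uniformly convex potential such that $\nu_u$ is centered, and let $\varphi$ be a free moment map of $\nu_u$.
\begin{enumerate}
\item The function $\varphi'$ is $\epsilon^{-1}$-Lipschitz in the interior of $K_\varphi$ (hence on $K_\varphi$ if $\varphi$ is $\mathcal C^1$), and the kernel of Theorem \ref{thm:stein} satisfies $0<A\le\epsilon^{-1}$ almost everywhere for $\nu_u^{\otimes2}$.
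\item Let $\tilde\varphi$ be equal to $\varphi$ on $K_\varphi=[a,b]$, and continued affinely with slopes $\varphi'(a+)$ and $\varphi'(b-)$. Then $\nu_{\tilde\varphi}=\nu_\varphi$, and $\tilde\varphi$ is a free moment map of $\nu_u$ whose derivative is $\epsilon^{-1}$-Lipschitz on $\R$.
\end{enumerate}
\end{theorem}

The proof rests on the following inequality between real numbers.

\begin{lemma}[Three-point inequality]\label{lem:three}
Let $(X_1,X_2,X_3)$ and $(Z_1,Z_2,Z_3)$ be two triples of distinct real numbers, ordered in the same way. For $i\ne j$ set
\begin{equation}\label{eq:hk}
h_{ij}=\sgn(Z_{ij})\,\big(|X_{ij}|-|Z_{ij}|\big)_+,\qquad k_{ij}=\frac1{X_{ij}}-\frac1{Z_{ij}}.
\end{equation}
Then
\[
S:=(h_{13}-h_{23})k_{12}+(h_{21}-h_{31})k_{23}+(h_{32}-h_{12})k_{31}\le0.
\]
\end{lemma}

\begin{proof}
Both $h$ and $k$ are antisymmetric, so $S$ is invariant under permutations of the indices, and we may assume that $X_1>X_2>X_3$. With $p=X_{12}-Z_{12}$ and $q=X_{23}-Z_{23}$,
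\[
S=\big((p+q)_+-q_+\big)k_{12}+\big((p+q)_+-p_+\big)k_{23}+(p_++q_+)k_{13},
\]
and $k_{12},k_{23},k_{13}$ have the signs of $-p,-q,-(p+q)$. The first two terms are nonpositive, because $t\mapsto t_+$ is nondecreasing. So is the third, unless $p+q<0$ and one of $p,q$ is positive. In that case, as the two gaps play symmetric roles, we may assume that $p>0>q$. Then $S=p\,(k_{13}-k_{23})$, and
\[
k_{13}-k_{23}=\int_0^{Z_{12}}\frac{ds}{(Z_{23}+s)^2}-\int_0^{X_{12}}\frac{ds}{(X_{23}+s)^2}<0,
\]
since $Z_{12}<X_{12}$ and $Z_{23}>X_{23}$.
\end{proof}

Together with Lemma \ref{lem:var}, this compares any two free Gibbs measures.

\begin{proposition}\label{prop:comp}
Let $u,v$ be potentials. Let $Y$ have law $\nu_v$ and let $X=T(Y)$ have law $\nu_u$, where $T$ is nondecreasing. For $L>0$, put
\[
Z=LY,\qquad G=u'(X)-L^{-1}v'(Y),
\]
and define $h$ by \eqref{eq:hk}. Then $\E[G_{12}\,h_{12}]\le0$.
\end{proposition}

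\begin{proof}
Almost surely, $X_{ij}$ and $Z_{ij}$ are nonzero and have the same sign for $i\neq j$. Fix the third copy $(X_3,Z_3)$ and consider the bounded variable
\[
F=\sgn(Z-Z_3)\,\big(|X-X_3|-|Z-Z_3|\big)_+ .
\]
Both
\begin{align*}
Z-Z_3+F&=\sgn(Z-Z_3)\max\big(|X-X_3|,|Z-Z_3|\big),\\
X-X_3-F&=\sgn(Z-Z_3)\min\big(|X-X_3|,|Z-Z_3|\big)
\end{align*}
are nondecreasing functions of $Y$. Hence $F_{12}/Z_{12}\ge-1$ and $F_{12}/X_{12}\le1$. Lemma \ref{lem:var} therefore applies to $(X,-F)$ with the potential $u$, and to $(Y,F)$ with the potential $v$. It gives
\[
\E[u'(X)F]\le\E\Big[\frac{F_{12}}{X_{12}}\Big],\qquad
L^{-1}\E[v'(Y)F]\ge\E\Big[\frac{F_{12}}{Z_{12}}\Big],
\]
so that $\E[G_1F_1]\le\E[F_{12}k_{12}]$. Here $F_1=h_{13}$ and $F_2=h_{23}$. Since $G_1F_1$ is bounded and $F_{12}k_{12}\le2$, we may integrate over the third copy. By exchangeability, the antisymmetry of $h$ and Lemma \ref{lem:three},
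\[
\tfrac12\,\E[G_{12}h_{12}]=\E[G_1h_{13}]\le\E[(h_{13}-h_{23})k_{12}]=\tfrac13\,\E[S]\le0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:lip}
If $h_{12}=0$ almost surely, then $T$ is $L$-Lipschitz in the interior of $K_v$. Indeed, the pairs $(x',y')$ with $|T(y')-T(x')|\le L|y'-x'|$ are then dense in $K_v^2$. Two interior points $x<y$ can thus be approximated by such pairs with $x'<x<y<y'$, and $T(y)-T(x)\le T(y')-T(x')$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:klartag}]
(1) Apply Proposition \ref{prop:comp} with $v=\varphi$, $T=\varphi'$ and $L>\epsilon^{-1}$. Then $G=u'(X)-X/L$, so uniform convexity gives
\[
G_{12}h_{12}\ge(\epsilon-L^{-1})\,|X_{12}|\,|h_{12}|.
\]
Hence $h_{12}=0$ almost surely, that is, $X_{12}/Y_{12}\le L$. We conclude by Remark \ref{rem:lip} and \eqref{eq:A}, letting $L\downarrow\epsilon^{-1}$.

\smallskip
(2) The Lipschitz bound follows from (1). Moreover $\tilde\varphi'(Y)=X$ almost surely, and $X$ takes both signs, so $\tilde\varphi$ is a potential. We check that $\nu_{\tilde\varphi}=\nu_\varphi$ by the usual displacement convexity argument (compare \cite[Section 2.4]{BB}). Write the monotone transport from $\nu_\varphi$ to $\nu_{\tilde\varphi}$ as $Y\mapsto Y+F$, so that $R=F_{12}/Y_{12}>-1$. By the convexity of $\tilde\varphi$, the inequality $\log(1+R)\le R$ and Lemma \ref{lem:var},
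\begin{align*}
I_{\tilde\varphi}(\nu_{\tilde\varphi})-I_{\tilde\varphi}(\nu_\varphi)
&=\E[\tilde\varphi(Y+F)-\tilde\varphi(Y)]-\E[\log(1+R)]\\
&\ge\E[\varphi'(Y)F]-\E[R]\ge0 .
\end{align*}
Uniqueness of the minimizer gives the claim.
\end{proof}

\begin{remark}\label{rem:ext}
The constant $\epsilon^{-1}$ is attained by $u(x)=\epsilon x^2/2$ and $\varphi(x)=x^2/(2\epsilon)$. A bound on all of $\R$ requires a choice of continuation, as in (2), even for $\mathcal C^4$ moment maps. Indeed, the $\mathcal C^4$ potential $\varphi(x)=x^2/2+(|x|-2)_+^6$ is at least $x^2/2$, with equality on $[-2,2]$, so $\nu_\varphi=\eta$. It is thus a free moment map of $\eta$, and $\varphi''$ is unbounded.
\end{remark}

The same proposition gives the free form of Caffarelli's theorem. The case $\nu_v=\eta$, $\Lambda=1$ is \cite[Theorem 7]{Diez}, where $u$ is smooth and the transport map is assumed to be $\mathcal C^3$.

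\begin{theorem}[Free Caffarelli contraction theorem]\label{thm:caff}
Let $u$ be an $\epsilon$-uniformly convex potential, and let $v$ be a potential whose derivative is $\Lambda$-Lipschitz. Then the nondecreasing map $T$ sending $\nu_v$ to $\nu_u$ is $\sqrt{\Lambda/\epsilon}$-Lipschitz in the interior of $K_v$, and so extends from there to $\R$ with the same constant.
\end{theorem}

\begin{proof}
Take $L=\sqrt{\Lambda/\epsilon}$ in Proposition \ref{prop:comp}. On $\{Y_{12}>0\}$ we have
\[
G_{12}\ge\epsilon X_{12}-\Lambda L^{-1}Y_{12}=\epsilon(X_{12}-Z_{12}).
\]
By symmetry, $G_{12}h_{12}\ge\epsilon h_{12}^2$ almost surely. Hence $h_{12}=0$, and Remark \ref{rem:lip} applies.
\end{proof}

As a consequence, the characterization of the semicircular law in \cite[Corollary 5]{Diez} holds without its assumptions on the support and on the transport map. The deduction is the one used there, which comes from Courtade and Fathi \cite{CF}.

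\begin{corollary}
If $u$ is a $1$-uniformly convex potential and $\nu_u$ is centered with variance $1$, then $\nu_u=\eta$.
\end{corollary}

\begin{proof}
Take $v(x)=x^2/2$ in Theorem \ref{thm:caff}. Then $0<X_{12}/Y_{12}\le1$ almost surely, while $\E[X_{12}^2]=2=\E[Y_{12}^2]$. So $X_{12}=Y_{12}$, and $X-Y$ is constant. The constant is $0$ because both variables are centered.
\end{proof}

\section{Remarks and open questions}

The maximum principle in \cite{Diez} uses the inequality $\mathscr J\varphi'(x_*,y)\le\varphi''(x_*)$ at a point $x_*$ where $\varphi''$ is largest. Lemma \ref{lem:three} takes its place. Since it holds for every triple of points, it can be integrated, and no extremal point has to be found. This is why no regularity theory is needed, and why the endpoints of the support play no role in Proposition \ref{prop:comp}.

\medskip
The order of the real line is used both in Lemma \ref{lem:three} and in the construction of the perturbation $F$. Our argument therefore says nothing about the statements in several non-commuting variables in \cite[Section 7]{Diez}. We do not know whether Proposition \ref{prop:comp} has an analogue in that setting.

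\end{document}
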